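# Multi-class classification under system constraints: how cold can post-processing be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen, Hebiri and Taturyan enforce $M$ expectation constraints with a softmax classifier whose multiplier is learned from $T$ unlabeled points, at inverse temperature $\beta\asymp T/\log T$. We show that, for a fixed number $K$ of possible predictions, there is no statistical limit on $\beta$. For feasible problems with given bounded losses and costs, we construct a multiplier with expected Euclidean violation $O\big(\sqrt{K\log K}\,(\log T)^{1/4}/\sqrt T\big)$, uniformly in $\beta$ and $M$. With probability $0.9$, its excess risk is at most $\log K/\beta$. For $2\le M\le T/\log T$ the factor $(\log T)^{1/4}$ disappears, and the rate is minimax for fixed $K$. In the absence of ties, the guarantees extend to deterministic classifiers. Conversely, no bound tending to zero holds uniformly in $\beta$, $M$ and $K$ together. Our multiplier may have negative entries when $M$ is large, and we do not claim that it is computable in polynomial time.

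## 1 Introduction

Fairness, abstention and churn requirements can all be enforced by adding a weighted sum of costs to the scores of a trained model. Chzhen et al. (2025) learn the weights by stochastic optimization and predict with a softmax at inverse temperature $\beta$. For $\beta=T/(8\log_2T)$, their violation is of order $(\log T)^{3/2}/\sqrt T$, plus a term involving the norm of the optimal multiplier. The numbers of constraints and classes do not enter explicitly.

They single out the large value of $\beta$ as an advantage, because it reduces randomization. We ask how much further $\beta$ can be raised. Existing bounds pay either for the temperature, through a power of $\log\beta$ (Foster et al., 2019), or for the dimension, through the rate $\sqrt{M/T}$ (Areces et al., 2026b).

**Contributions.** We consider feasible problems with bounded losses and costs.

- Theorem 8 pays for neither $\beta$ nor $M$, and needs neither Slater's condition nor a bound on the multipliers. For fixed $K$ its rate is at worst $(\log T)^{1/4}/\sqrt T$. A second bound depends on $K$ only through $\log K$ and a parameter bounded by the rank of the cost matrix.
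- Theorem 9 shows that the order $1/\sqrt T$ cannot be improved. It also shows that, for large enough $\beta$ and $M$, every estimator of the multiplier has worst-case violation of order at least $\min\{1,\sqrt{\log\log K/T}\}$.
- Theorem 10 treats $\beta=\infty$ under a qualitative no-ties assumption.

The multiplier is drawn from an explicit density that satisfies an exact leave-two-out identity. This identity controls the population gradient without any stability estimate.

**Organization.** Section 2 sets up the problem and Section 3 builds the density. Section 4 contains the algorithm, the upper and lower bounds, and a comparison with earlier work. Section 5 passes to zero temperature. Concentration tools are collected in the appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|A\|_F^2=\operatorname{tr}AA^\top$, and $y_+$ for the coordinatewise positive part. We set $\mathrm{lse}(s)=\beta^{-1}\log\sum_ae^{\beta s_a}$. The derivative in direction $g$ is $\partial_g$. The letter $c$ without arguments denotes positive absolute constants.

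## 2 Problem setup

Let $\mathcal A$ be a set of $K\ge2$ predictions. We are given losses $L(x)=(\ell(x,a))_{a}$ and a cost matrix $C(x)\in\mathbb R^{M\times K}$ with columns $c(x,a)$. In applications these are estimates built on separate data; we study only the post-processing step. We observe $T$ independent points from an unknown law $P$.

For a randomized classifier $\pi:\mathcal X\to\Delta(\mathcal A)$, the risk, costs and violation are
$$\mathcal R(\pi)=\mathbb E\langle L(X),\pi(X)\rangle,\qquad \mathcal C(\pi)=\mathbb E[C(X)\pi(X)],\qquad V(\pi)=\|\mathcal C(\pi)_+\|.$$
Let $\mathcal R^\star=\inf\{\mathcal R(\pi):\mathcal C(\pi)\le0\}$. A multiplier $\theta\in\mathbb R^M$ defines the classifier
$$\pi_\theta(a\mid x)\propto\exp\big(-\beta(\ell(x,a)+\langle\theta,c(x,a)\rangle)\big).$$
The variational formula for $\mathrm{lse}$ gives, for every $\pi$,
$$\mathcal R(\pi_\theta)+\langle\theta,\mathcal C(\pi_\theta)\rangle\le\mathcal R(\pi)+\langle\theta,\mathcal C(\pi)\rangle+\frac{\log K}{\beta}.\tag{1}$$

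**Assumption 1.** The losses lie in $[0,1]$, $\|c(x,a)\|\le\sigma$ for a known $\sigma$ and all $x,a$, and some $\pi$ satisfies $\mathcal C(\pi)\le0$.

Our second bound uses one more parameter.

**Assumption 2.** For a known $\tau>0$, there is a possibly unknown matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le\tau^2$ such that
$$Q(u):=\mathbb E\max_a\langle u,c(X,a)\rangle^2\le u^\top\Sigma u\qquad\text{for all }u\in\mathbb R^M.$$

### 2.1 Examples

**Low-rank costs.** If $C(x)$ has rank at most $r$, take for $\Sigma$ the mean projector onto its range, multiplied by $\sigma^2$. This gives $\tau^2=r\sigma^2$. In particular, $\tau^2=\min\{K,M\}\sigma^2$ is always valid.

**Set-valued classification.** With $K_0$ labels there are $K=2^{K_0}$ predictions. Costs that are affine in the indicator of the predicted set have rank at most $K_0+1$.

**Isotropic costs.** Suppose that each $c(X,a)$ is uniform on the sphere of radius $\sigma$, with arbitrary dependence across classes. The sub-Gaussian maximal inequality gives $\tau^2=c\sigma^2\log K$.

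Rescaling $C$ only rescales $\theta$. Except in the statement of Theorem 8, we therefore take $\sigma=1$.

## 3 Proposed methodology

If we could minimize the population dual after a small random linear tilt, its gradient at the minimizer would equal the tilt. We imitate the law of that minimizer by an expression in which each observation is differentiated at most once.

Throughout this section, fix:

- an integer $m\ge8$, and $n=m/2$;
- a matrix $U\in\mathbb R^{M\times k}$ with orthonormal columns, and a $k\times k$ matrix $\Gamma\succ0$;
- a strongly convex function $h:\mathbb R^k\to\mathbb R$ with Lipschitz gradient.

Put $A(x)=U^\top C(x)$ and
$$f_x(w)=\mathrm{lse}(-L(x)-A(x)^\top w),\qquad g_x(w)=\nabla f_x(w)=-A(x)\pi_{Uw}(x),\qquad F=\mathbb Ef_X.$$
Then $\|g_x\|\le1$, the map $\nabla F$ is $\beta$-Lipschitz, and $\nabla F(w)=-U^\top\mathcal C(\pi_{Uw})$.

We identify a sample $S=(x_1,\dots,x_N)$ with its index set and write $A_i,f_i,g_i$. Call $S$ *admissible* if $N\le m$ and
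$$\sum_{i\in S}\|A_i^\top u\|_\infty^2<u^\top\Gamma u\qquad\text{for all }u\ne0.\tag{2}$$
Subsamples of an admissible sample are admissible. Condition (2) implies $\sum_ib_ib_i^\top\prec\Gamma$ whenever each $b_i$ is a column of $A_i$.

For $t\in[0,1]^N$ and an integrable function $\nu$ on $\mathbb R^k$, define
$$\Phi_t=nh+\sum_it_if_i,\qquad p_\nu(t,w)=\nu(\nabla\Phi_t(w))\det\nabla^2\Phi_t(w).$$
The Hessian exists for almost every $w$.

**Lemma 1 (Change of variables).** *The polynomial $t\mapsto\det\nabla^2\Phi_t(w)$ has nonnegative coefficients. If $\nu$ is a Schwartz function, then $\int p_\nu(t,w)\,dw=\int\nu$ for all $t$. Moreover, for each multi-index $\alpha$,*
$$|\partial_t^\alpha p_\nu(t,w)|\le c_{\nu,\alpha,N,k}\,(1+\|\nabla\Phi_{\mathbf 1}(w)\|)^{-k-3}\det\nabla^2\Phi_{\mathbf 1}(w),\tag{3}$$
*where the constant depends neither on $\beta$ nor on $h$.*

**Proof.** Write each Hessian as a sum of positive semidefinite rank-one matrices. The Cauchy–Binet formula then gives the first claim. The map $\nabla\Phi_t$ is a bi-Lipschitz bijection of $\mathbb R^k$, so the area formula gives the second.

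The determinant has degree at most $k$ and nonnegative coefficients. Its derivative of order $\alpha$ on $[0,1]^N$ is therefore at most $k^{|\alpha|}$ times its value at $\mathbf 1$. Since $\|g_i\|\le1$ and $\|\nabla\Phi_t-\nabla\Phi_{\mathbf 1}\|\le N$, Leibniz's rule and the decay of the derivatives of $\nu$ give (3). ∎

By the same change of variables, the right side of (3) is integrable, even after multiplication by $\|\nabla h\|^2$. We may thus differentiate under the integrals below.

We now choose the tilt. Let $\omega=4\sqrt{\log(2K)}$, and take independent vectors $\xi\sim\mathcal N(0,\Gamma)$ and $\xi_1,\dots,\xi_N$. With probability $1/2$, $\xi_i=0$. Otherwise $\xi_i$ is a uniformly chosen column of $A_i$ times a standard Gaussian scalar.

For $J\subseteq S$, let $\nu_J$ be the density of $\omega(\xi+\sum_{i\in J}\xi_i)$. It is a finite mixture of nondegenerate Gaussians. Writing $\partial_I=\prod_{i\in I}\partial/\partial t_i$, set
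$$q_S(w)=\sum_{I\subseteq S}\partial_I\,p_{\nu_{S\setminus I}}(t,w)\Big|_{t=0}.\tag{4}$$

**Lemma 2 (Positivity).** *If $S$ is admissible, $q_S$ is a probability density.*

**Proof.** By Lemma 1, the terms of (4) with $I\neq\emptyset$ integrate to zero, and the remaining term integrates to one.

Fix $w$. Let $G_i$ denote convolution with the law of $\omega\xi_i$, and let $d_B=\partial_B\det\nabla^2\Phi_t(w)|_{t=0}\ge0$. Leibniz's rule gives
$$q_S(w)=\sum_{B\subseteq S}d_B\cdot\Big[\prod_{i\notin B}\big(G_i+\partial_{g_i(w)}\big)\nu_\emptyset\Big](n\nabla h(w)),$$
where the operators commute. Each $-g_i(w)$ is a convex combination of the columns of $A_i$. It therefore suffices to show that $\prod_{i\notin B}(G_i-\partial_{b_i})\nu_\emptyset\ge0$ for every choice of columns $b_i$.

By (2), $\nu_\emptyset$ is the convolution of a nondegenerate Gaussian with the measures $\gamma_i=\mathcal N(0,\omega^2b_ib_i^\top)$, $i\notin B$. So it is enough to check that each $(G_i-\partial_{b_i})\gamma_i$ is a nonnegative measure.

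Let $\phi$ be the standard normal density. The other columns of $A_i$ contribute nonnegative terms to $G_i\gamma_i$. What remains is the image under $s\mapsto\omega sb_i$ of the measure with density
$$\frac12\phi+\frac1{2K}\,\phi*\phi-\frac{\phi'}\omega=\phi(s)\Big(\frac12+\frac{e^{s^2/4}}{2\sqrt2K}+\frac s\omega\Big).$$
The bracket is nonnegative for $|s|\le\omega/2$. For $|s|\ge\omega/2\ge\sqrt2$, the ratio $e^{s^2/4}/|s|$ increases with $|s|$, so it is at least $4K/\omega$. The second term then dominates the third. ∎

**Lemma 3 (Leave-two-out identity).** *For every $S$,*
$$n^2\!\int\|\nabla h\|^2q_S+2n\sum_i\int\langle\nabla h,g_i\rangle q_{S\setminus i}+\sum_{i\ne j}\int\langle g_i,g_j\rangle q_{S\setminus\{i,j\}}=\omega^2\Big(\operatorname{tr}\Gamma+\frac{\sum_i\|A_i\|_F^2}{2K}\Big).\tag{5}$$
*If $S$ is admissible, the right side is at most $\frac32\omega^2\operatorname{tr}\Gamma$.*

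**Proof.** Apply Lemma 1 to $y\mapsto\|y\|^2\nu_J(y)$. It shows that $\int\|\nabla\Phi_t\|^2p_{\nu_J}\,dw$ does not depend on $t$. Hence
$$\sum_{I\subseteq S}\int\partial_I\big(\|\nabla\Phi_t\|^2p_{\nu_{S\setminus I}}\big)\Big|_{t=0}dw=\int\|y\|^2\nu_S(y)\,dy,$$
which is the right side of (5).

Expand $\|n\nabla h+\sum_it_ig_i\|^2$. The terms in $t_i^2$ contribute nothing, because each variable is differentiated at most once. Thus, at $t=0$,
$$\partial_I\big(\|\nabla\Phi_t\|^2p\big)=n^2\|\nabla h\|^2\partial_Ip+2n\sum_{i\in I}\langle\nabla h,g_i\rangle\partial_{I\setminus i}\,p+\sum_{i\ne j\in I}\langle g_i,g_j\rangle\partial_{I\setminus\{i,j\}}\,p.$$
For $i\in I$ we have $S\setminus I=(S\setminus i)\setminus(I\setminus i)$. Summing over $I\ni i$ therefore produces $q_{S\setminus i}$, and likewise for pairs. This proves (5).

For the last claim, choose the longest column of each $A_i$. Then (2) gives $K^{-1}\sum_i\|A_i\|_F^2\le\operatorname{tr}\Gamma$. ∎

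In (5), each $g_i$ is integrated against a density that does not involve $x_i$. Taking expectations thus produces the population gradient.

**Lemma 4 (Stationarity).** *Let $S$ consist of $N\sim\mathrm{Poisson}(n)$ independent points from $P$, and let $X,X'$ be two more. Let $\chi$ be the indicator of admissibility, and set $p=\mathbb P(\chi(S,X,X')=0)$. If $\hat w\sim q_S$ whenever $S$ is admissible, then*
$$\mathbb E\big[\chi(S)\,\|\nabla F(\hat w)+\nabla h(\hat w)\|^2\big]\le\frac{3\omega^2\operatorname{tr}\Gamma}{n^2}+4p.$$

**Proof.** By (5) and induction on $N\le m$, the integral $\int\|\nabla h\|^2q_S$ is bounded uniformly over admissible $S$. All expectations below are therefore finite.

Multiply (5) by $\chi(S)/n^2$, take expectations, and use the Mecke formula (A1):
$$\mathbb E\int\Big[\chi(S)\|\nabla h\|^2+2\chi(S,X)\langle\nabla h,g_X\rangle+\chi(S,X,X')\langle g_X,g_{X'}\rangle\Big]q_S\le\frac{3\omega^2\operatorname{tr}\Gamma}{2n^2}.$$
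Replacing $\chi(S,X,X')$ by $\chi(S,X)\chi(S,X')$ changes the left side by at most $p$. After this replacement it equals
$$\mathbb E\,\chi(S)\int\|\nabla h+\bar g_S\|^2q_S,\qquad\text{where }\bar g_S=\mathbb E_X[\chi(S,X)g_X].$$
Finally, $\|\nabla F-\bar g_S\|\le\mathbb P(\chi(S,X)=0\mid S)$ uniformly in $w$, and the square of this probability has mean at most $p$. Conclude with $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$. ∎

## 4 Proposed algorithm

Let $T\ge40$ and $m=\lfloor T/5\rfloor$. We first treat the choice of $U$ and $\Gamma$ as a black box.

**Definition (Pilot).** A pilot computes $(U,\Gamma)$ from $4m$ observations. Put $\rho=\sup_\pi\|(\mathrm{Id}-UU^\top)\mathcal C(\pi)\|$. The pilot has *accuracy* $\delta\ge m^{-1/2}$ if
$$\mathbb E\rho\le\delta,\qquad\omega^2\operatorname{tr}\Gamma\le m^2\delta^2,\qquad\mathbb P(m\text{ fresh points are not admissible})\le\delta^2.$$

Given such a pilot, set
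$$\varepsilon=160\delta,\qquad\mu=\frac{\varepsilon^2}2\min\Big\{1,\frac\beta{\log K}\Big\},\qquad\eta=\frac1{\beta\sqrt m}.$$
Let $h$ be the convex conjugate of
$$h^*(v)=\frac1{2\mu}\big(\|(Uv)_+\|-\varepsilon\big)_+^2+\frac\eta2\|v\|^2.$$
The first term is a multiple of the squared distance from $Uv$ to a convex set. So $h^*$ is $\eta$-strongly convex with a $(\mu^{-1}+\eta)$-Lipschitz gradient, and $h$ meets the requirements of Section 3. Moreover, with the convention $0/0=0$,
$$\nabla h^*(v)=U^\top\lambda(v)+\eta v,\qquad\lambda(v)=\frac{(\|(Uv)_+\|-\varepsilon)_+}{\mu}\,\frac{(Uv)_+}{\|(Uv)_+\|}\ge0.$$

> **Algorithm 1.**
> 1. Run the pilot on the first $4m$ observations.
> 2. Draw $N\sim\mathrm{Poisson}(m/2)$. If $N>m$, return $\hat\theta=0$.
> 3. Let $S$ be the next $N$ observations. If $S$ is not admissible, return $\hat\theta=0$.
> 4. Draw $\hat w\sim q_S$, set $\hat\lambda=\lambda(\nabla h(\hat w))$, and return $\hat\theta=UU^\top\hat\lambda$.

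The output is the classifier of Chzhen et al. (2025) with multiplier $\hat\lambda\ge0$ and cost matrix $UU^\top C$. If $k=M$, then $\hat\theta=\hat\lambda$ and the cost matrix is unchanged.

**Proposition 5 (Reduction).** *Under Assumption 1, Algorithm 1 with a pilot of accuracy $\delta$ satisfies, for every $\beta\in(0,\infty)$,*
$$\mathbb EV(\pi_{\hat\theta})\le355\,\delta\qquad\text{and}\qquad\mathbb P\Big(\mathcal R(\pi_{\hat\theta})\le\mathcal R^\star+\frac{\log K}\beta\Big)\ge0.9.$$

**Proof.** *Part I: stationarity.* Chebyshev's inequality gives $\mathbb P(N>m-2)\le8/m$. Averaged over the pilot, the probability $p$ of Lemma 4 is therefore at most $9\delta^2$.

In particular, the algorithm stops before step 4 with probability at most $\min\{1,9\delta^2\}\le3\delta$. In that case $V\le1$, and the risk inequality holds by (1) with $\theta=0$.

Let $\chi$ indicate that step 4 is reached. On this event put
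$$v=\nabla h(\hat w),\qquad e=\|\nabla F(\hat w)+v\|,\qquad y=\mathcal C(\pi_{\hat\theta}).$$
Lemma 4, applied conditionally on the pilot, gives $\mathbb E\chi e^2\le12\delta^2+36\delta^2$. Hence $\mathbb E\chi e\le7\delta$.

We have $\hat w=U^\top\hat\lambda+\eta v$ and $\|v\|\le1+e$. Since $\nabla F$ is $\beta$-Lipschitz,
$$\|U^\top y-v\|\le e+\beta\eta(1+e)\le2e+m^{-1/2}.$$
Set $Z=2e+m^{-1/2}+\rho$. Then $\|y-Uv\|\le Z$ and $\mathbb E\chi Z\le16\delta$.

*Part II: risk and violation.* The formula for $\lambda(v)$ gives
$$\langle\hat\lambda,Uv\rangle=\varepsilon\|\hat\lambda\|+\mu\|\hat\lambda\|^2,\qquad\|(Uv)_+\|\le\varepsilon+\mu\|\hat\lambda\|.$$
For feasible $\pi$ we have $\langle\hat\theta,\mathcal C(\pi)\rangle\le\rho\|\hat\lambda\|$, because $\hat\lambda\ge0$. Also $\langle\hat\theta,y\rangle\ge\langle\hat\lambda,Uv\rangle-(Z-\rho)\|\hat\lambda\|$. Substituting in (1),
$$\mathcal R(\pi_{\hat\theta})+(\varepsilon-Z)\|\hat\lambda\|+\mu\|\hat\lambda\|^2\le\mathcal R^\star+\frac{\log K}\beta.\tag{6}$$
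The risk claim follows, since $\mathbb P(\chi Z>\varepsilon)\le0.1$ by Markov's inequality.

Let $s=\mu\|\hat\lambda\|$. Risks lie in $[0,1]$, so (6) and the choice of $\mu$ give $s^2\le Zs+\varepsilon^2$. Thus $s\le Z+\varepsilon$, and
$$V(\pi_{\hat\theta})\le\varepsilon+s+Z\le2\varepsilon+2Z.$$
Altogether $\mathbb EV\le(320+32+3)\delta$. ∎

### 4.1 Two pilots and explicit rates

**Lemma 6.** *Suppose that $\|C(x)\|_F\le1$ for all $x$. Let $k=\min\{M,\lceil m/\sqrt{\log m}\rceil\}$ and $\kappa_0=1+k\log m/m$. There is a pilot of dimension $k$ with accuracy $\delta=10\sqrt{\kappa_0\log K/m}$.*

**Proof.** Let $U$ consist of the top $k$ eigenvectors of $\hat\Sigma=m^{-1}\sum_{i\le m}C(X_i)C(X_i)^\top$. Put
$$\Gamma=\sum_{i=m+1}^{4m}A(X_i)A(X_i)^\top+2\log m\cdot\mathrm{Id}.$$
Then $\operatorname{tr}\Gamma\le3m\kappa_0$ and $\omega^2\le32\log K$, which gives the trace condition.

If $k=M$, then $\rho=0$. Otherwise put $\psi_u(x)=\max_a\langle u,c(x,a)\rangle$, so that $\langle u,\mathcal C(\pi)\rangle\le\mathbb E\psi_u(X)$ for all $\pi$. For a unit vector $u$ with $U^\top u=0$, the empirical mean of $\psi_u$ is at most $(u^\top\hat\Sigma u)^{1/2}\le k^{-1/2}$. Symmetrization and (A2), with independent sign vectors $\epsilon_i\in\{\pm1\}^K$, give
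$$\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E\psi_u(X)-\frac1m\sum_{i\le m}\psi_u(X_i)\Big)\le\frac{2\sqrt2}m\,\mathbb E\Big\|\sum_{i\le m}C(X_i)\epsilon_i\Big\|\le\frac{2\sqrt2}{\sqrt m}.$$
In this case $1/k\le\kappa_0/m$, so $\mathbb E\rho\le(1+2\sqrt2)\sqrt{\kappa_0/m}\le\delta$.

For admissibility, condition on $U$. The matrix $Y=A(X)A(X)^\top$ satisfies $0\preceq Y\preceq\mathrm{Id}$, so
$$\log\mathbb Ee^{Y}\preceq(e-1)\mathbb EY,\qquad\log\mathbb Ee^{-Y}\preceq-(1-e^{-1})\mathbb EY.$$
Apply (A3) to the sum of $m$ fresh copies of $Y$ minus the $3m$ pilot copies. Since $e-1\le3(1-e^{-1})$, the fresh sum is $\prec\Gamma$ except with probability $km^{-2}\le1/m$. This implies (2). ∎

The second pilot uses the fact that (2) involves only one column per observation.

**Lemma 7.** *Suppose that Assumption 2 holds and $\log K\le m$. Let $\Lambda=\log m\log(Km)$. There is a pilot with accuracy $\delta=c\sqrt{(\tau^2\log K+\Lambda)/m}$.*

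**Proof.** Let $\hat Q$ be the empirical version of $Q$ on $m$ points, and let $c_0$ be the constant of Lemma 11. Consider the matrices $\hat\Sigma\succeq0$ with $\operatorname{tr}\hat\Sigma\le\tau^2$ such that
$$\hat Q(u)\le c_0\,u^\top Hu\ \text{ for all }u,\qquad\text{where }H=\hat\Sigma+\frac\Lambda m\mathrm{Id}.$$
Take the one of least Frobenius norm, or $\hat\Sigma=0$ if there is none. Let $U$ consist of its top $k=\min\{M,\lceil m\tau^2/\Lambda\rceil\}$ eigenvectors, and put $\Gamma=4c_0^3m\,U^\top HU$. Then $\operatorname{tr}\Gamma\le4c_0^3(2m\tau^2+\Lambda)$, which gives the trace condition because $\log K\le m$.

On the event of Lemma 11, the matrix $\Sigma$ is a candidate, so the displayed inequality holds. The same lemma then gives $Q(u)\le2c_0^2u^\top Hu$ for all $u$. If $k<M$, the discarded eigenvalues of $\hat\Sigma$ are at most $\tau^2/k\le\Lambda/m$. Since $\langle u,\mathcal C(\pi)\rangle^2\le Q(u)$, we obtain $\rho^2\le4c_0^2\Lambda/m$. The complement of this event has probability at most $1/m$, and always $\rho\le1$.

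Finally, apply Lemma 11 to $m$ fresh points. With total probability at least $1-2/m$, their empirical version of $Q$ is at most $3c_0^3u^\top Hu$ for all $u$. This implies (2). ∎

**Theorem 8 (Upper bounds).** *Let $T\ge40$ and $\beta\in(0,\infty)$, and let Assumption 1 hold. In each case below there is a randomized estimator $\hat\theta\in\mathbb R^M$, not depending on $P$, that satisfies the stated bound and also satisfies $\mathcal R(\pi_{\hat\theta})\le\mathcal R^\star+\log K/\beta$ with probability at least $0.9$.*

*(a) With $\kappa=\min\{1+M\log T/T,\ \sqrt{\log T}\}$,*
$$\mathbb EV(\pi_{\hat\theta})\le c\,\sigma\sqrt{\frac{\kappa\,K\log K}T}.$$
*If $M\le T/(6\sqrt{\log T})$, then also $\hat\theta\ge0$.*

*(b) Under Assumption 2,*
$$\mathbb EV(\pi_{\hat\theta})\le c\sqrt{\frac{\tau^2\log K+\sigma^2\log T\log(KT)}T}.$$

**Proof.** For (a), apply Lemma 6 and Proposition 5 to $C/(\sigma\sqrt K)$. Since $m\ge T/6$, we have $\kappa_0\le6\kappa$, and $k=M$ under the stated condition on $M$.

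For (b), apply Lemma 7 and Proposition 5 to $C/\sigma$. If $\log K>m$, the choice $\hat\theta=0$ already satisfies both claims. ∎

### 4.2 Lower bounds

We now show that the order $T^{-1/2}$ is optimal and that the dependence on $K$ cannot be dropped.

**Theorem 9 (Lower bounds).** *Let $T\ge1$. In each case below there are fixed $L,C$ and a finite family of laws $P$ satisfying Assumption 1 with $\sigma=1$, for which the stated bound holds.*

*(a) Let $K,M\ge2$. Every classifier $\hat\pi$ learned from $T$ points has $\max_P\mathbb EV(\hat\pi)\ge1/(100\sqrt T)$.*

*(b) Let $K\ge49$, $r=\lfloor\log_7K\rfloor$, $D=\lceil2T/\log_2r\rceil$, $M=2rD$ and $\beta\ge16(\log K)^{3/2}$. Every possibly randomized estimator $\hat\theta\in\mathbb R^M$ has*
$$\max_P\mathbb EV(\pi_{\hat\theta})\ge\frac1{256\sqrt D}\ge c\min\Big\{1,\sqrt{\frac{\log\log K}T}\Big\}.$$
*These problems satisfy Slater's condition. Every minimizer of $\mathbb E\,\mathrm{lse}(-L-C^\top\lambda)$ over $\lambda\ge0$ has norm at most $\sqrt{2T}$.*

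**Proof of (a).** Let $X\sim\mathrm{Bernoulli}(p)$ and $\ell=0$. Put $z(0,a)=\mathbf 1\{a=1\}$ and $z(1,a)=-1/2$. Take the first two costs equal to $\pm z/\sqrt2$ and the others zero. For $p\le1/2$,
$$V(\pi)=\frac{1-p}{\sqrt2}\,|\pi(1\mid0)-t_p|,\qquad t_p=\frac p{2(1-p)}\in[0,1].$$
Take $p\in\{1/2,1/2-\gamma\}$ with $\gamma=1/(4\sqrt T)$. The two values of $t_p$ differ by at least $\gamma/2$. The two sample laws have Kullback–Leibler divergence at most $4T\gamma^2$, hence total variation distance at most $1/2$. By Le Cam's two-point argument, one of them gives $\mathbb E|\hat\pi(1\mid0)-t_p|\ge\gamma/8$. ∎

**Proof of (b).** *Construction.* Take a $1$-net of the unit sphere of $\mathbb R^r$ with at most $3^r$ points, and close it under coordinate sign changes. List these at most $6^r<K$ vectors as $u_a$, and put $u_a=0$ for the remaining predictions. Then $\max_a\langle u_a,v\rangle\ge\|v\|/2$ for every $v$.

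Let $b=1/(2\sqrt r)$. The law $P$ is indexed by $w^\star\in\{\pm b\}^{D\times r}$. A feature $x$ consists of a uniform block $j\in\{1,\dots,D\}$, a uniform subset $J\subseteq\{1,\dots,r\}$, and the entries $(w^\star_{ji})_{i\in J}$.

Let $z(x,a)\in\mathbb R^{D\times r}$ agree with $u_a$ on the coordinates $J$ of block $j$, and vanish elsewhere. Define
$$\ell(x,a)=\tfrac12-\langle w^\star,z(x,a)\rangle,\qquad c(x,a)=\tfrac12\big(z(x,a),-z(x,a)\big)-s\mathbf 1,\qquad s=\frac1{256\sqrt{DM}}.$$
The loss uses only entries recorded in $x$, so it is a fixed function of $(x,a)$. Losses lie in $[0,1]$ and costs have norm at most one. A prediction with $u_a=0$ is strictly feasible.

*One wrong coordinate spoils a block.* For $\theta=(\theta^+,\theta^-)$, put $w=(\theta^+-\theta^-)/2$ and $v=w^\star-w$. Then $\pi_\theta(a\mid x)\propto e^{\beta\langle v,z(x,a)\rangle}$. Let $y_j\in\mathbb R^r$ be the mean of block $j$ of $z$ under $\pi_\theta$, given that block $j$ is drawn.

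The mean score under a softmax is within $\log K/\beta\le b/8$ of the maximum. Also $\mathbb E\|v_{j,J}\|\ge\mathbb E\|v_{j,J}\|^2/\|v_j\|=\|v_j\|/2$. Therefore
$$\langle y_j,v_j\rangle\ge\|v_j\|/4-b/8.$$
Call block $j$ *bad* if $\|v_j\|\ge b$. A bad block has $\|y_j\|\ge1/8$. If a fraction $\varphi$ of the blocks is bad, then
$$V(\pi_\theta)\ge\frac1{2D}\Big(\sum_j\|y_j\|^2\Big)^{1/2}-s\sqrt M\ge\frac\varphi{16\sqrt D}-\frac1{256\sqrt D}.\tag{7}$$

*Many blocks are bad.* Draw $w^\star$ uniformly. By Markov's inequality, block $j$ is sampled at most $\log_2r$ times with probability at least $1/2$. Given any such count, its coordinates are unseen independently, each with probability at least $1/r$. So one of them is unseen with probability at least $1/2$.

The sign of the first unseen coordinate is independent of the data. With conditional probability at least $1/2$, the estimator misses this coordinate by at least $b$. Thus $\mathbb E\varphi\ge1/8$, and (7) gives the bound.

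*Size of the dual minimizers.* The dual objective is $\mathbb E\,\mathrm{lse}\big((\langle v,z(X,a)\rangle)_a\big)-\frac12+s\|\lambda\|_1$. Its first term is convex and even in each $v_{ji}$, hence nondecreasing in $|v_{ji}|$. A minimizer therefore has $\lambda^+_{ji}\lambda^-_{ji}=0$ and $|w_{ji}|\le b$. Its norm is at most $2b\sqrt{rD}=\sqrt D\le\sqrt{2T}$. ∎

For fixed $K$ and $2\le M\le T/\log T$, Theorems 8(a) and 9(a) give the minimax order $T^{-1/2}$ at every temperature. For fixed $T$, Theorem 9(b) gives a constant violation once $K$, $M$ and $\beta$ are large enough.

### 4.3 Related works

**Comparison to Chzhen et al. (2025).** For fixed $K$, Theorem 8 lowers the exponent of $\log T$ from $3/2$ to at most $1/4$. It also allows every $\beta$ and removes the norms of multipliers from the bounds.

Their $K$-free bound, on the other hand, cannot lose its logarithm entirely. Take their $\beta=T/(8\log_2T)$ and $K=\lceil e^{\sqrt T}\rceil$. For large $T$, Theorem 9(b) gives violation $c\sqrt{\log T/T}$ on problems where their bound is $T^{-1/2}$ up to logarithms.

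Their method retains two advantages: it is computationally efficient, and it requires only second moments of the costs.

**Comparison to Foster et al. (2019) and Areces et al. (2026a,b).** Foster et al. find near-stationary points with a sample size cubic in the logarithm of the smoothness constant. They ask whether smoothness is needed beyond dimension one. Areces et al. (2026a) study the nonsmooth problem. Areces et al. (2026b) obtain the upper bound $\sqrt{d/n}$ and the lower bound $\min\{1,\sqrt{\log(d/n)/n}\}$ for $n$ samples in dimension $d\ge e^2n$. Our results show that, for classification duals with a bounded number of classes, neither smoothness nor dimension has to be paid for.

The use of random tilts, the area formula and a determinant expansion for stationarity is due to Areces et al. (2026b). It has precursors in objective perturbation (Chaudhuri et al., 2011) and volume sampling (Dereziński and Warmuth, 2017). Signed kernels made of Gaussian derivatives appear in Lou et al. (2024). Areces et al. analyze a tilted empirical minimizer. We instead sample from (4), whose noise only has to dominate the columns as in (2).

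Theorem 9(b) adapts the unseen-coordinate argument of Shalev-Shwartz et al. (2009) and Areces et al. (2026b) to finitely many classes and positive temperature.

**Other comparisons.** Quantile regression gives a two-class instance of our problem. There, Duchi (2025) proves a sample-conditional bound of order $\sqrt{d\log(n/d)/n}$, and Gibbs et al. (2025) correct the coverage bias asymptotically. Agarwal et al. (2018) and Narasimhan et al. (2024) output mixtures of many classifiers, to which Theorem 9(b) does not apply.

## 5 Flexibility of the approach: deterministic classifiers

Since the bounds do not depend on $\beta$, we can pass to zero temperature. Let $\pi^\infty_\theta$ predict a minimizer of $a\mapsto\ell(x,a)+\langle\theta,c(x,a)\rangle$.

**Theorem 10 (Zero temperature).** *Suppose, in addition to the assumptions of Theorem 8, that for every $\theta$ this minimizer is $P$-almost surely unique. Then both parts of Theorem 8 hold for $\pi^\infty_{\hat\theta}$, with $\log K/\beta$ replaced by zero.*

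**Proof.** *Part I: the limiting estimator.* Fix the pilot and an admissible $S$; neither depends on $\beta$. Let $\beta\to\infty$ with $\beta\ge\max\{1,\log K\}$, so that $\mu$ is constant. Then $h$ increases with $\beta$, vanishes at zero, and is uniformly strongly convex. The functions $f_i-\log K/\beta$ also increase with $\beta$, by monotonicity of power means.

For fixed $t$ and $y$, the functions
$$\Psi_\beta=nh+\sum_it_i(f_i-\log K/\beta)-\langle y,\cdot\rangle$$
are thus increasing in $\beta$, with $\Psi_\beta(0)\le0$. Let $w_\beta(t,y)$ be the minimizer. For $\beta'>\beta$, strong convexity bounds $\|w_{\beta'}-w_\beta\|^2$ by a fixed multiple of $\min\Psi_{\beta'}-\min\Psi_\beta$. Hence $w_\beta(t,y)$ converges.

For bounded continuous $\psi$, the functions
$$t\mapsto\int\psi(w)p_{\nu_J}(t,w)\,dw=\int\psi(w_\beta(t,y))\,\nu_J(y)\,dy$$
therefore converge pointwise on $[0,1]^N$. By (3), each of their derivatives is bounded uniformly in $\beta$. The derivatives converge too, by Arzelà–Ascoli. So $\int\psi q_S$ converges.

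Inequality (3) also dominates $q_S$ by the image of a fixed finite measure under the convergent maps $w_\beta(\mathbf 1,\cdot)$, which gives tightness. Thus $q_S$ converges weakly to a probability measure that depends only on the data. Draw $\hat w_\infty$ from it and return $\hat\theta_\infty=U\hat w_\infty$. Return zero in the same cases as before.

*Part II: the guarantees.* In the notation of Proposition 5, $\|\hat\theta_\beta-U\hat w_\beta\|\le\eta(1+e)$, which tends to zero in probability. Hence $\hat\theta_\beta$ converges in law to $\hat\theta_\infty$.

Whenever $\theta_\beta\to\theta$, the absence of ties gives $\pi_{\theta_\beta}(X)\to\pi_\theta^\infty(X)$ almost surely, so risks and violations converge. By the extended continuous mapping theorem, $(V,\mathcal R-\log K/\beta)$ converges in law. The bound on $\mathbb EV$ passes to the limit because $V$ is bounded. The risk guarantee and the nonnegativity of $\hat\theta$ pass to the limit because they concern closed sets. ∎

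## 6 Conclusion

For feasible problems with bounded losses, bounded costs and a fixed number of predictions, a single multiplier suffices at every temperature and for any number of constraints. Its violation is minimax optimal in order when $2\le M\le T/\log T$, and within a factor $(\log T)^{1/4}$ of optimal for larger $M$. Uniformity in the number of predictions as well is impossible.

Three questions remain open. The worst-case factor due to $K$ is only located between $\sqrt{\log\log K}$ and $\sqrt{K\log K}$. We do not know whether the factor $(\log T)^{1/4}$ is needed. We also have no polynomial-time sampler for $q_S$.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
- F. Areces, J. Duchi and M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026a.
- F. Areces, J. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026b.
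- K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 12, 2011.
- E. Chzhen, M. Hebiri and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.
- M. Dereziński and M. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.
- J. Duchi. A few observations on sample-conditional coverage in conformal prediction. arXiv:2503.00220, 2025.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- I. Gibbs, J. Cherian and E. Candès. Correcting the coverage bias of quantile regression. arXiv:2511.00820, 2025.
- J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.
- M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.
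- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli and S. Agarwal. Consistent multiclass algorithms for complex metrics and constraints. *JMLR*, 25, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## A Auxiliary results

We use four standard facts.

**(A1) Mecke formula.** Let $S,X,X'$ be as in Lemma 4. For integrable $\psi$ that is symmetric in the sample,
$$\mathbb E\sum_i\psi(X_i,S\setminus i)=n\,\mathbb E\psi(X,S),\qquad\mathbb E\sum_{i\ne j}\psi(X_i,X_j,S\setminus\{i,j\})=n^2\,\mathbb E\psi(X,X',S).$$

**(A2) Vector contraction (Maurer, 2016).** If $\psi:\mathbb R^K\to\mathbb R$ is $1$-Lipschitz and $z_i(u)\in\mathbb R^K$, then, with independent uniform signs,
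$$\mathbb E\sup_u\sum_i\epsilon_i\psi(z_i(u))\le\sqrt2\,\mathbb E\sup_u\sum_{i,a}\epsilon_{ia}z_{ia}(u).$$

**(A3) Matrix tail bound (Tropp, 2012).** Independent bounded symmetric matrices $Y_i$ satisfy
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iY_i\Big)\ge s\Big)\le e^{-s}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{Y_i}\Big).$$

**(A4) PAC-Bayes inequality.** Suppose that $\mathbb Ee^{W_\theta}\le1$ for every $\theta$, and fix a probability measure $\Pi_0$. With probability at least $1-e^{-s}$, every probability measure $\Pi$ satisfies $\int W_\theta\,d\Pi\le\mathrm{KL}(\Pi\|\Pi_0)+s$.

The last lemma uses the Gaussian perturbation argument for margin bounds (Langford and Shawe-Taylor, 2002).

**Lemma 11.** *Let $\sigma=1$, $m\ge8$ and $\Lambda=\log m\log(Km)$. Let $\hat Q$ be the empirical version of $Q$ on $m$ independent points. There is an absolute constant $c_0\ge1$ such that, with probability at least $1-1/m$, for all $u$,*
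$$\hat Q(u)\le c_0\Big(Q(u)+\frac\Lambda m\|u\|^2\Big),\qquad Q(u)\le c_0\Big(\hat Q(u)+\frac\Lambda m\|u\|^2\Big).$$

**Proof.** By homogeneity take $\|u\|=1$, and write $Z_u(x)=\|C(x)^\top u\|_\infty\in[0,1]$. Let $\gamma$ range over $2^{-j}$ for $1\le j\le\lceil\frac12\log_2m\rceil$. For each $\gamma$, put
$$s^2=\frac{\gamma^2}{32\log(2Km)},\qquad\Pi_u=\mathcal N(u,s^2\mathrm{Id}),\qquad\psi_\theta=\mathbf 1\{Z_\theta>3\gamma/4\}.$$
A Gaussian union bound gives $\Pi_u\big(|Z_\theta(x)-Z_u(x)|>\gamma/4\big)\le1/m$ for every $x$. Therefore
$$\mathbf 1\{Z_u>\gamma\}-\frac1m\le\int\psi_\theta\,d\Pi_u\le\mathbf 1\{Z_u>\gamma/2\}+\frac1m.$$

Let $\hat P$ be the empirical measure. Since $\psi_\theta$ is an indicator, both $m(\hat P\psi_\theta-2P\psi_\theta)$ and $m(\frac12P\psi_\theta-\hat P\psi_\theta)$ satisfy the hypothesis of (A4). Also $\mathrm{KL}(\Pi_u\|\Pi_0)=16\log(2Km)/\gamma^2$.

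Apply (A4) to both quantities and every $\gamma$, each time with failure probability $m^{-2}$. There are at most $m$ applications. With probability at least $1-1/m$, for all $u$ and $\gamma$,
$$\hat P(Z_u>\gamma)\le2P(Z_u>\gamma/2)+\frac{c\log(Km)}{m\gamma^2},$$
and the same holds with $P$ and $\hat P$ exchanged.

Multiply by $\gamma^2$ and sum over the $O(\log m)$ values of $\gamma$. The claim follows from two inequalities valid for $Z\in[0,1]$:
$$Z^2\le\frac1m+4\sum_\gamma\gamma^2\mathbf 1\{Z>\gamma\},\qquad\sum_\gamma\gamma^2\mathbf 1\{Z>\gamma/2\}\le\frac{16}3Z^2.\qquad∎$$
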